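# Curvature Limits How Fast Transformers Can Fill a Convex Constraint Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with a Fréchet mean readout returns weighted means of $N$ particles, so it satisfies every geodesically convex constraint $K$ containing them. If the particles are sampled from $K$, part of $K$ is out of its reach. In constant curvature, this missed mass is only of order $N^{-1}(\log N)^{d-1}$ when $K$ is a $d$-dimensional polytope. We show that general curvature imposes a different best rate. For a generic Riemannian metric in dimension $d\ge32$, every convex body has missed mass at least of order $N^{-3/(d+2)}$, with no regularity assumed of its boundary. The bound is sharp: every Riemannian manifold contains a body whose missed mass is at most of this order. For $k\times k$ covariance matrices with the affine-invariant metric and $k\ge3$, we show that the best rate is exactly $N^{-2/(k+1)}$.

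## 1 Introduction

Many learning problems require predictions in a subset $K$ of a Riemannian manifold, such as a set of covariance matrices or shapes. Kratsios, Zamanlooy, Liu and Dokmanić (2022) showed that, for geodesically convex $K$, a transformer can be universal while meeting the constraint exactly. Its last layer weights finitely many *particles* in $K$ and returns their Fréchet mean. Their training algorithm obtains the particles by sampling, and their bounds on the number of particles make no use of the shape of $K$.

In flat space, shape matters a great deal. The outputs fill the convex hull of the particles. By Bárány and Larman (1988), $N$ uniform particles miss an expected volume of order between $N^{-1}(\log N)^{d-1}$, attained by polytopes, and $N^{-2/(d+1)}$, attained by balls. So polytopes escape the curse of dimensionality in the exponent.

A generic manifold of dimension at least three has no polytopes. Lytchak and Petrunin (2022) proved that there the extreme points of every convex body are dense in its boundary. Density of extreme points gives no rate, which leaves the following question.

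*What is the cheapest convex constraint on a curved manifold, and how many particles does it cost?*

We make three contributions.

1. We bound the missed mass of every convex body from below in terms of a rank invariant of the curvature tensor.
2. We construct, in every manifold, a convex body that matches this bound for generic metrics in dimension $d\ge32$.
3. We determine the best rate for covariance matrices, and the best exponent for the complex projective and hyperbolic planes.

The Bárány–Larman theory has been extended to general measures on $\mathbb R^d$ (Bárány et al., 2020). Random polytopes have also been studied in spherical, hyperbolic and Hilbert geometries (Besau et al., 2018). In all these settings geodesics are straight in a suitable chart, so the effect studied here is absent. The closest earlier result is the qualitative theorem of Lytchak and Petrunin. One of our estimates is a quantitative form of their key lemma, and our genericity argument follows their scheme. To our knowledge, no curvature-dependent lower rate was previously known.

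### 1.1 The Fréchet Attention Mechanism

For particles $Y=(Y_1,\dots,Y_N)$ in $K$ and logits $w\in\mathbb R^N$, put
$$
\operatorname{F-attention}(w,Y)=\operatorname*{argmin}_{x}\sum_{i=1}^N\operatorname{Softmax}(w)_i\,d_g^2(x,Y_i).
$$
The model is $X\mapsto\operatorname{F-attention}(\hat f(X),Y)$, where $\hat f$ is a feedforward network. The closure of the set of possible outputs is the *Fréchet hull*
$$
F(Y)=\{x\in K:\ 0\in\operatorname{conv}(\log_xY_1,\dots,\log_xY_N)\},
$$
a barycentric simplex in the terminology of Pennec (2018). We draw the particles independently from the law $\mu$ of the target outputs and study the *missed mass*
$$
\operatorname{Miss}_N(K)=\mathbb E\,\mu\big(K\setminus F(Y)\big).
$$
No choice of $\hat f$ can reduce it.

### 1.2 Lower Bounds: The Curvature Barrier

**Informal Theorem 1.1.** *For a generic metric in dimension $d\ge32$, every convex body satisfies $\operatorname{Miss}_N(K)\gtrsim N^{-3/(d+2)}$.*

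The exponent has a simple heuristic explanation. At scale $\rho$, curvature bends geodesics by about $\rho^3$. A box of thickness $\rho^3$ lying against the boundary should therefore have width at most about $\rho$. Such a box is likely to contain a particle only when $N\rho^{d+2}\gtrsim1$. The main work in the proof is to control long, thin boxes.

### 1.3 Upper Bounds: Optimal Constraint Sets

**Informal Theorem 1.2.** *Every manifold contains a convex body $K_\star$ with $\operatorname{Miss}_N(K_\star)\lesssim N^{-3/(d+2)}$.*

The body $K_\star$ is faceted at every scale, in the manner of the Takagi function. Its facets of width $\rho$ have curvature of order $\rho$, which is enough to keep them convex.

| Geometry | Best order of $\operatorname{Miss}_N$ | Attained by |
|---|---|---|
| Constant curvature (Bárány–Larman) | $N^{-1}(\log N)^{d-1}$ | polytopes |
| $k\times k$ covariance matrices, $k\ge3$ | $N^{-2/(k+1)}$ | $\{X\succeq I,\ \det X\le e\}$ |
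| $\mathbb{CP}^2$, $\mathbb{CH}^2$ | $N^{-1/2}$, up to a factor $\sqrt{\log N}$ | $K_\star$ |
| Generic metric, $d\ge32$ | $N^{-3/(d+2)}$ | $K_\star$ |

*Table 1: The cheapest convex constraints.*

### 1.4 Notation and Background

**Riemannian geometry.** Throughout, $(M,g)$ is smooth and complete, of dimension $d\ge2$, and $n=d-1$. Sectional curvatures are $\langle R(u,v)v,u\rangle$ for orthonormal $u,v$, and are bounded above by $\Delta\ge0$. We fix an open ball $B$ of radius less than $\frac12\min\{\operatorname{inj}M,\pi/\sqrt\Delta\}$. Any two points of $B$ are joined by exactly one geodesic in $B$. This geodesic is minimizing, and $\log_xy$ is smooth on $B\times B$.

**Fréchet means.** A *convex body* is a compact, geodesically convex $K\subset B$ with non-empty interior. We write $K_x=\log_xK$. The Fréchet mean of points $y_i\in K$ with probability weights $\alpha_i$ is the unique $x\in B$ with $\sum_i\alpha_i\log_xy_i=0$, and it lies in $K$ (Afsari, 2011). Uniqueness makes it continuous in the weights.

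**Constants.** We use $|\cdot|$ for norms and for Lebesgue measure of the appropriate dimension. Implicit constants may depend on $M$, $K$, $\mu$ and fixed auxiliary choices, but not on $N$, $\varepsilon$ or base points.

## 2 Main Results

The proofs are in the appendices. The following assumption is in force throughout.

**Assumption 2.1.** The set $K$ is a convex body, and $\mu$ is a probability measure on $K$ whose density is bounded above and below by positive constants.

### 2.1 Lower Bounds: The Curvature Barrier

For a unit vector $\nu\in T_mM$, define the quadratic map
$$
\tau_\nu:\nu^\perp\to\nu^\perp,\qquad \langle\tau_\nu(v),q\rangle=\langle R(q,v)v,\nu\rangle .
$$
It vanishes if $\nu$ is normal to a totally geodesic hypersurface.

**Definition 2.2.** The *curvature rank* $r$ of $M$ is the least rank of the differential $D\tau_\nu(v)$, over all $m\in M$ and all orthonormal $v,\nu\in T_mM$.

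**Theorem 2.3 (Curvature Barrier).** *Put*
$$
\varepsilon_N=\begin{cases}N^{-3/(d+2)}&\text{if } r>\frac23(d-1),\\ (N\log N)^{-3/(d+2)}&\text{if } r=\frac23(d-1),\\ N^{-2/(r+2)}&\text{if } r<\frac23(d-1).\end{cases}
$$
*For every $K$ and $\mu$ there is a $c>0$ such that, for each $N\ge2$, with probability at least $3/4$,*
$$
\mu\{x:\ d_g(x,F(Y))>c\varepsilon_N\}\ge c\varepsilon_N .
$$
*In particular, $\operatorname{Miss}_N(K)\gtrsim\varepsilon_N$.*

### 2.2 Upper Bounds: Optimal Constraint Sets

The matching upper bound needs no hypothesis on the curvature rank.

**Theorem 2.4 (Optimal Bodies).** *The ball $B$ contains a convex body $K_\star$ such that $\operatorname{Miss}_N(K_\star)\lesssim N^{-3/(d+2)}$ for every $\mu$ as in Assumption 2.1.*

Together, the theorems determine the cost of a "probably approximately optimal" guarantee of the kind given by Kratsios et al. Let $X$ be a random input in $\mathbb R^l$, and let $f:\mathbb R^l\to K$ be a Borel target with $f(X)\sim\mu$. Let $N(K,\varepsilon)$ be the least $N$ for which, with probability at least $1/2$ over the particles, some ReLU network $\hat f$ satisfies
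$$
\mathbb P_X\Big(d_g\big(f(X),\operatorname{F-attention}(\hat f(X),Y)\big)>\varepsilon\Big)\le\varepsilon .
$$

**Corollary 2.5 (Particle Complexity).** *If $r>\frac23(d-1)$, then $N(K,\varepsilon)\gtrsim\varepsilon^{-(d+2)/3}$ for every convex body, and $N(K_\star,\varepsilon)\asymp\varepsilon^{-(d+2)/3}$, as $\varepsilon\to0$.*

### 2.3 Applications

#### 2.3.1 Generic Manifolds

**Corollary 2.6.** *On a closed $d$-manifold, a $C^\infty$-open and dense set of metrics has*
$$
r\ge d-2-\lfloor\sqrt{3d-3}\rfloor .
$$
*For these metrics and $d\ge32$, every convex body has $\operatorname{Miss}_N(K)\gtrsim N^{-3/(d+2)}$, and $K_\star$ attains this order.*

#### 2.3.2 Covariance Matrices

Let $\mathcal P_k$ be the positive definite $k\times k$ matrices with the metric $\operatorname{tr}(X^{-1}\xi X^{-1}\xi')$. Here $B$ may be any ball. The curvature rank is zero, but the symmetry of the space leads to a sharp result.

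**Theorem 2.7.** *Let $k\ge3$. Every convex body in $\mathcal P_k$ has $\operatorname{Miss}_N(K)\gtrsim N^{-2/(k+1)}$. The body $\{X\succeq I,\ \det X\le e\}$ attains this order.*

The flat log-Euclidean metric on the same matrices admits polytopes. Thus the choice of metric in the readout changes the best exponent from $1$ to $2/(k+1)$.

#### 2.3.3 Planar Shapes

The exponent $3/(d+2)$ already occurs for $d=4$, on the shape space $\mathbb{CP}^2$ of four planar landmarks.

**Theorem 2.8.** *In $\mathbb{CP}^2$ and $\mathbb{CH}^2$, every convex body has $\operatorname{Miss}_N(K)\gtrsim(N\log N)^{-1/2}$, while $\operatorname{Miss}_N(K_\star)\lesssim N^{-1/2}$.*

## 3 Discussion

In flat space, the curse of dimensionality in the number of particles can be avoided by choosing a polytope as the constraint. Under generic curvature, no convex body avoids it.

Three questions remain. First, the threshold $32$ comes from a dimension count, and we do not claim it is optimal. For generic metrics with $6\le d\le31$, our bounds are at least of order $N^{-2/3}$ but do not match Theorem 2.4. For generic metrics with $d\le5$, they give no improvement on the flat rate. Second, we do not know whether the logarithm in Theorem 2.8 is needed. Third, our lower bounds concern sampled particles; we have not determined the best rate for optimally placed ones.

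## A Proofs

### A.1 Lemmata

Every $z\in\partial K$ has an outer unit normal $\nu_z$, meaning that $\langle\log_zy,\nu_z\rangle\le0$ for all $y\in K$ (Cheeger and Gromoll, 1972). Call a compact set $G\subset\partial K$ *regular* if it has positive area and each of its points lies on the boundary of a geodesic ball contained in $K$, of a radius independent of the point.

**Lemma A.1 (Boundaries).** *The boundary $\partial K$ is a Lipschitz hypersurface. Each Borel subset of it with positive area contains a regular set.*

Fix a regular $G$ and a small $a_0>0$. In what follows, $\varepsilon$ is small depending on both. For $m\in K$, put
$$
G_\varepsilon=\{x\in K:d_g(x,G)\le\varepsilon\},\qquad
S_m=\{\xi\in T_mM:\ |\xi|\le a_0,\ \exp_m\xi\in G_\varepsilon,\ \exp_m(-\xi)\in K\}.
$$

**Lemma A.2 (Reduction to Symmetric Chords).** *There are $C_1,c>0$ with the following property. Suppose $N|S_m|\le c$ for every $m\in K$ within $C_1\varepsilon$ of $\partial K$. Then $\mu\{x:d_g(x,F(Y))>\varepsilon\}\ge c\varepsilon$ with probability at least $3/4$.*

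Given such an $m$, transport a normal from the nearest boundary point to obtain a unit vector $\nu\in T_mM$ with
$$
\langle\zeta,\nu\rangle\le C\varepsilon\qquad(\zeta\in K_m).\tag{1}
$$
Let $E$ be the orthogonal projection of $S_m$ onto $\nu^\perp$. By (1), applied to $\pm\xi$,
$$
|S_m|\lesssim\varepsilon|E|.\tag{2}
$$

For small $\xi,\xi'\in T_mM$, let $\xi\circ\xi'$ be the logarithm at $m$ of the midpoint of $\exp_m\xi$ and $\exp_m\xi'$. Define
$$
\Phi(\xi,\xi')=\langle\xi\circ\xi',\nu\rangle,\qquad \Psi(\xi)=D_1\Phi(\xi,-\xi)\big|_{\nu^\perp}.
$$
In normal coordinates, the geodesic equation is $\ddot\zeta=-\frac23R(\zeta,\dot\zeta)\dot\zeta+O(|\zeta|^2|\dot\zeta|^2)$. This gives the Taylor expansions
$$
\xi\circ\xi'=\tfrac12(\xi+\xi')+\tfrac1{12}R(\xi,\xi')(\xi'-\xi)+O_4,\qquad
\Psi(\xi)q=\tfrac16\langle R(q,\xi)\xi,\nu\rangle+O_3,\tag{3}
$$
where $O_j$ denotes a smooth remainder vanishing to order $j$ at the origin.

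**Lemma A.3 (Midpoint Estimates).** *Let $\xi,\xi'\in E$ have norm at most $a$.*

1. *We have $|\Phi(\xi,\pm\xi')|\lesssim\varepsilon+a^2|\xi-\xi'|^2$.*
2. *We have $|\Psi(\xi)|\lesssim\sqrt\varepsilon$. Moreover, $(m,\nu)$ is within $Ca_0+O(\sqrt\varepsilon)$ of $(z,\pm\nu_z)$ for some $z\in G$, with $C$ independent of $a_0$.*
3. *If $M$ is a symmetric space, then $|\Phi(\xi,\pm\xi')|\lesssim\varepsilon$ and $|\Psi(\xi\circ\xi')|\lesssim\sqrt\varepsilon$.*

Part 2 quantifies the observation of Lytchak and Petrunin that, along a geodesic in a smooth convex hypersurface, the Jacobi operator preserves the tangent hyperplane.

The next lemma is a standard consequence of the $L^2$ estimate of Hörmander (1973). See Carbery et al. (1999) for the method and Gressman (2022) for related nonconcentration inequalities.

**Lemma A.4 (Sublevel Sets).** *Let $\varphi$ be smooth and real-valued on a fixed neighbourhood of $(0,0)$ in $\mathbb R^n\times\mathbb R^n$. Suppose its mixed Hessian at $(0,0)$, restricted to a $j$-dimensional subspace $L$, has least singular value at least $c_0>0$. Then there are $\eta,C>0$ with the following property. If a measurable set $E'\subset B(0,\eta)$ lies in a translate of $L$ and $|\varphi|\le\delta$ on $E'\times E'$, then $|E'|\le C\delta^{j/2}$. The constants depend only on $n$, $c_0$, the neighbourhood and bounds on finitely many derivatives of $\varphi$.*

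For upper bounds we use, as Bárány and Larman do, the volume of the Macbeath region:
$$
V(x)=|K_x\cap(-K_x)|.
$$

**Lemma A.5 (Macbeath Volumes).**

1. *If $\gamma>0$ and $\operatorname{vol}\{x\in K:V(x)\le s\}\lesssim s^\gamma$ for all $s>0$, then $\operatorname{Miss}_N(K)\lesssim N^{-\gamma}$.*
2. *If $P\subset\mathbb R^d$ is a polytope with at most $\omega$ facets, then*
$$
\big|\{x\in P:|(P-x)\cap(x-P)|\le s\}\big|\le C_d\,\omega^d s\log^d(2+|P|/s).
$$

#### A.1.1 Proofs of Lemmata

*Proof of Lemma A.1.* Geodesic cones over an interior ball give a uniform interior cone condition. So in suitable charts, $K$ is the epigraph of a Lipschitz function. The hypersurfaces $\exp_z(\nu_z^\perp)$ touch its graph from below and are graphs with uniformly bounded second derivatives. The function is therefore semiconvex, and is twice differentiable almost everywhere by Alexandrov's theorem.

Each point of twice differentiability has an interior touching ball. Inside a given set of positive area, choose a compact subset of positive area on which the radii are bounded below. ∎

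*Proof of Lemma A.2.* Choose $\theta\in(0,\frac12]$ with $\theta\operatorname{diam}K\le a_0$, and put $m(x,y)=\exp_x(\theta\log_xy)$.

Suppose $x\in G_\varepsilon$ is within $\varepsilon$ of $F(Y)$, and take $z\in G$ within $\varepsilon$ of $x$. Some convex combination of the vectors $\log_zY_i$ has norm $O(\varepsilon)$. Hence $\langle\log_zY_i,\nu_z\rangle\ge-C\varepsilon$ for some $i$. Now
$$
\log_zm(x,Y_i)=\theta\log_zY_i+O(\varepsilon),
$$
so adding a multiple of $\nu_z$ of size $O(\varepsilon)$ moves this vector out of $K_z$. Thus $m(x,Y_i)$ is within $C_1\varepsilon$ of $\partial K$.

The map $(x,y)\mapsto(m,\xi)$, where $m=m(x,y)$ and $\xi=\log_mx$, has the smooth inverse
$$
(m,\xi)\mapsto\big(\exp_m\xi,\ \exp_m(-\tfrac{1-\theta}{\theta}\xi)\big).
$$
It sends $G_\varepsilon\times K$ to pairs with $\xi\in S_m$. By Lemma A.1, the $C_1\varepsilon$-neighbourhood of $\partial K$ has volume $O(\varepsilon)$, and $\operatorname{vol}G_\varepsilon\gtrsim\varepsilon$. A union bound over $i$ and this change of variables give
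$$
\mathbb E\operatorname{vol}\{x\in G_\varepsilon:d_g(x,F(Y))\le\varepsilon\}\lesssim N\varepsilon\sup_m|S_m|,
$$
with the supremum over the points $m$ in the statement. For small $c$, the expectation is at most $\frac18\operatorname{vol}G_\varepsilon$. By Markov's inequality, with probability at least $3/4$, at least half of $G_\varepsilon$ is farther than $\varepsilon$ from $F(Y)$. ∎

*Proof of Lemma A.3.* **Part 1.** The vectors $\pm\xi,\pm\xi'$ are within $O(\varepsilon)$ of $K_m$. Convexity and (1) give $\Phi(\pm\xi,\pm\xi')\le C\varepsilon$ for all choices of sign. On $\nu^\perp\times\nu^\perp$, consider
$$
e_\pm(\xi,\xi')=\Phi(\xi,\pm\xi')+\Phi(-\xi,\mp\xi').
$$
Each $e_\pm$ is symmetric and vanishes on the diagonal, so its differential vanishes there too. By (3), its Taylor polynomial of degree three at the origin is zero. Its second derivatives are therefore $O(a^2)$, and $|e_\pm|\lesssim a^2|\xi-\xi'|^2$. Since $\Phi(\xi,\pm\xi')\ge e_\pm-C\varepsilon$, the claim follows.

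**Part 2.** We use only three properties of $\xi$:

- $|\langle\xi,\nu\rangle|\lesssim\varepsilon$;
- $-\xi$ is within $O(\varepsilon)$ of $K_m$;
- $\xi$ is within $O(\varepsilon)$ of a boundary point $\zeta_0$ of a Euclidean ball in $K_m$ of radius $\gtrsim1$.

The last holds with $\zeta_0=\log_mz$ for some $z\in G$. Let $H$ be the tangent hyperplane of the ball at $\zeta_0$.

The functions $f_1=\langle\cdot,\nu\rangle$ and $f_2=\Phi(\cdot,-\xi)$ are at most $C\varepsilon$ on the ball and at least $-C\varepsilon$ at $\zeta_0$. For a unit vector $e$ parallel to $H$, both points $\zeta_0\pm\sqrt\varepsilon\,e$ are within $O(\varepsilon)$ of the ball. Taylor's formula gives $|Df_i(\zeta_0)e|\lesssim\sqrt\varepsilon$.

For $i=1$, this says that $H$ makes an angle $O(\sqrt\varepsilon)$ with $\nu^\perp$. As $H$ is the image of $\nu_z^\perp$ under the differential of $\log_m$, this proves the second assertion. Combined with the case $i=2$, it proves the first.

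**Part 3.** The geodesic symmetry at $m$ is an isometry, so $(-\xi)\circ(-\xi')=-(\xi\circ\xi')$. Thus $e_\pm=0$, which gives the bound on $\Phi$. It follows that $\xi\circ\xi'$ has the first two properties listed above.

For the third, take $\xi''\in K_m$ within $O(\varepsilon)$ of $\xi'$. Near the origin, $\zeta\mapsto\zeta\circ\xi''$ is a diffeomorphism, with uniform $C^2$ bounds on it and its inverse, and it maps $K_m$ into itself. The image of the ball at $\zeta_0$ therefore contains a ball of radius $\gtrsim1$ with $\zeta_0\circ\xi''$ on its boundary. Now apply the argument of Part 2. ∎

*Proof of Lemma A.4.* Work on the translate of $L$. Let $\chi$ be a cutoff equal to $1$ on $B(0,\eta)$ and supported in $B(0,2\eta)$. Put
$$
\mathcal T_\lambda h(p)=\int e^{i\lambda\varphi(p,q)}\chi(p)\chi(q)h(q)\,dq .
$$
For small $\eta$, we have $|\nabla_q\varphi(p,q)-\nabla_q\varphi(p',q)|\gtrsim|p-p'|$ on the support. Integration by parts bounds the kernel of $\mathcal T_\lambda\mathcal T_\lambda^*$ by $C(1+\lambda|p-p'|)^{-j-1}$. Schur's test then gives Hörmander's estimate $\|\mathcal T_\lambda\|_{L^2\to L^2}\le C\lambda^{-j/2}$. With $\lambda=1/\delta$,
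$$
\cos(1)\,|E'|^2\le\operatorname{Re}\langle\mathcal T_\lambda1_{E'},1_{E'}\rangle\le C\delta^{j/2}|E'|.\qquad∎
$$

*Proof of Lemma A.5.* **Part 1.** The law of $\log_xY_i$ has density at least some $c>0$ on $K_x$. We may therefore generate it so that, with probability $cV(x)$, it is uniform on $K_x\cap(-K_x)$.

By Wendel (1962), the convex hull of $j\ge1$ independent vectors with a common symmetric density misses the origin with probability $2^{1-j}\sum_{i<d}\binom{j-1}{i}\lesssim(3/4)^j$. Averaging over the binomial number $j$ gives $\mathbb P(x\notin F(Y))\lesssim e^{-cNV(x)/4}$. Integrating in $x$ with the assumed distribution bound gives $O(N^{-\gamma})$.

**Part 2.** The barycentric subdivision of $P$ has at most $\omega^d$ simplices. Consider a point of one simplex $\Sigma$ whose largest barycentric coordinate is $\lambda_0$. Changing each other coordinate $\lambda_i$ by at most $\lambda_i/(d+1)$ keeps the point in $\Sigma$. So its Macbeath volume is $\gtrsim|\Sigma|\lambda_1\cdots\lambda_d$. The subset of $[0,1]^d$ on which $\lambda_1\cdots\lambda_d\le t$ has measure $\lesssim t\log^d(2+1/t)$. Summing over the simplices and the choices of largest coordinate proves the bound. ∎

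### A.2 Proof of Theorem 2.3

A bilinear form is nondegenerate on any common complement of its left and right kernels. Nondegeneracy is an open condition, so compactness gives a $c_0>0$ with the following property. For every $m\in K$ and all orthonormal $v,\nu\in T_mM$, there is a subspace $L\subset\nu^\perp$ of dimension at least $r$ on which $(p,q)\mapsto\langle D\tau_\nu(v)q,p\rangle$ has least singular value at least $c_0$.

Take $m,\nu,E$ as in Section A.1. Fix a unit vector $v\in\nu^\perp$ and a scale $a\in[\varepsilon^{1/3},a_0]$. For $p,q$ in the unit ball of $\nu^\perp$, put $\xi=a(v+p)$, $\xi'=a(v+q)$ and
$$
\varphi(p,q)=a^{-3}\big[\Phi(\xi,\xi')+\Phi(\xi,-\xi')\big],\qquad\psi(p)=a^{-2}\Psi(\xi).
$$
By (3), in every fixed $C^j$ norm,
$$
\varphi(p,q)=\tfrac16\langle\tau_\nu(v+q),v+p\rangle+O(a),\qquad\psi(p)=\tfrac16\tau_\nu(v+p)+O(a).
$$
We can thus choose $a_0$ and $\eta$, uniformly in $m,\nu,v$, so that Lemma A.4 applies to $\varphi$ and
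$$
|\psi(p)-\psi(p')|\gtrsim|p-p'|\qquad(p,p'\in B(0,\eta),\ p-p'\in L).\tag{4}
$$

Let $E'$ be the intersection of $\{p\in B(0,\eta):a(v+p)\in E\}$ with a translate of $L$. By Lemma A.3(2) and (4), its diameter is $O(\sqrt\varepsilon/a^2)$. This is small enough to absorb the error term in Lemma A.3(1). Indeed, on $E'\times E'$,
$$
|\varphi|\lesssim a^{-3}\big(\varepsilon+a^4(\operatorname{diam}E')^2\big)\lesssim\varepsilon/a^3 .
$$
Since $\varepsilon/a^3\le1$, Lemma A.4 and Fubini's theorem give
$$
|E\cap B(av,\eta a)|\lesssim a^n(\varepsilon/a^3)^{r/2}.
$$

Each dyadic shell is covered by boundedly many such balls. Adding the ball of radius $\varepsilon^{1/3}$ about the origin, we obtain
$$
|E|\lesssim\varepsilon^{n/3}+\varepsilon^{r/2}\sum_{\substack{a\text{ dyadic}\\ \varepsilon^{1/3}\le a\le a_0}}a^{n-3r/2}
\lesssim\begin{cases}\varepsilon^{n/3}&\text{if }r>2n/3,\\ \varepsilon^{n/3}\log(1/\varepsilon)&\text{if }r=2n/3,\\ \varepsilon^{r/2}&\text{if }r<2n/3.\end{cases}
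$$
By (2), Lemma A.2 applies when $\varepsilon$ is a sufficiently small multiple of $\varepsilon_N$. ∎

### A.3 Proof of Theorem 2.4

**Step 1: A tree of convex sheets.** Use normal coordinates $(x,t)\in\mathbb R^n\times\mathbb R$ at a point of $B$. For a smooth function $\varphi$, let $\mathrm{II}[\varphi](x)$ be the Riemannian Hessian of $\varphi(x)-t$ at $(x,\varphi(x))$, restricted to the tangent space of the graph and viewed as a form on $\mathbb R^n$. Then
$$
\mathrm{II}[\varphi]=D^2\varphi-\Gamma(x,\varphi,\nabla\varphi),
$$
where $\Gamma$ is smooth and $\Gamma(0,0,0)=0$. Where $\mathrm{II}[\varphi]>0$, the epigraph is locally convex, because $e^{\lambda(\varphi-t)}$ is convex near that point of the graph for large $\lambda$.

Set $T=40n$. We choose, in this order, $\Lambda$ large depending only on $n$, then $A$ large, then $\rho_0$ small. Put $\rho_k=\rho_0\Lambda^{-k}$, $p_0=0$ and $U=\{|x|\le\rho_0\}$. A *node* of level $k$ is a sequence $\sigma=(p_1,\dots,p_k)$ with $p_j\in\rho_j\mathbb Z^n$ whose domain
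$$
D_\sigma=\{x\in U:|x-p_j|\le T\rho_j\text{ for all }j\}
$$
is non-empty.

Each node has a *sheet* $\varphi_\sigma$. The root has $\varphi_\emptyset=\frac12A\rho_0(|x|^2-\rho_0^2/4)$. If $\sigma$ has level $k$ and parent $\sigma^-$, let $\varphi_\sigma$ be the quadratic polynomial with the same value and gradient as $\varphi_{\sigma^-}$ at $p_k$, and with $\mathrm{II}[\varphi_\sigma](p_k)=A\rho_kI$. We claim that
$$
\|\mathrm{II}[\varphi_\sigma]-A\rho_kI\|\le A\rho_k/\Lambda\quad\text{on }B(p_k,2T\rho_k).\tag{5}
$$

This ball contains the base point of every child of $\sigma$. As long as the first jets remain in a fixed neighbourhood of zero where $\|\Gamma\|\le1$, and $A\rho_0\le1$, we have $\|D^2\varphi_\sigma\|\le2$. The jet of $\varphi_\sigma$ then varies by $O(T\rho_k)$ on the ball. These variations sum to $O(T\rho_0)$, so by induction the jets do remain in that neighbourhood. The left side of (5) is thus $O(T\rho_k)$, with a constant independent of $A$. Taking $A$ large proves (5).

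It follows that
$$
\varphi_{\sigma^-}-\varphi_\sigma=\tfrac12\langle H_\sigma(x-p_k),x-p_k\rangle,\qquad\|H_\sigma-A\rho_{k-1}I\|\le2A\rho_k .\tag{6}
$$

**Step 2: The body.** A *branch at $x$* is an infinite sequence all of whose initial segments have $x$ in their domains. Its value is the decreasing limit of their sheets at $x$. For $x\in D_\sigma$, let $u^\sigma(x)$ be the largest value of a branch through $\sigma$. The maximum exists because the tree is finitely branching and the convergence is uniform. Put $u=u^\emptyset$.

In a maximizing branch, each freely chosen $p_j$ satisfies
$$
|x-p_j|\le\sqrt{2n}\,\rho_j\le T\rho_j/2 .\tag{7}
$$
Indeed, by (6), step $j$ loses at least $\frac14A\rho_{j-1}|x-p_j|^2$. Choosing nearest lattice points from step $j$ onward loses at most $\frac12nA\rho_{j-1}\rho_j^2$ in total.

The bound (7) also holds when we maximize over the descendants of a fixed level $k$. Near each point, such a finite-level maximum is therefore the maximum of the finitely many sheets attaining it there. These maxima decrease to $u^\sigma$ with uniform error $O(\rho_k^3)$. Differentiating (6) and summing shows that, for $\sigma$ of level $j$,
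$$
\operatorname{Lip}(u^\sigma-\varphi_\sigma)\le4TA\rho_j\rho_{j+1}\quad\text{on }D_\sigma.\tag{8}
$$
Also $0\le\varphi_\emptyset-u\le\frac12nA\rho_0^3/\Lambda^2$. Both estimates hold for the finite-level maxima as well.

Construct $\tilde u$ in the same way in the coordinates $(x,-t)$, and set
$$
K_\star=\{(x,t):x\in U,\ u(x)\le t\le-\tilde u(x)\}.
$$
For large $\Lambda$, the function $u+\tilde u$ is negative on $|x|\le\rho_0/4$ and positive on $\partial U$. Between them it increases radially at rate at least $A\rho_0^2/4$.

The same holds at each finite level. So the finite-level bodies are compact and connected, and by (5) they are locally convex. A shortest path within such a body is a geodesic of $M$ lying in $B$, so the body is convex. The closure of their increasing union is $K_\star$, which is therefore a convex body.

**Step 3: Few sheets are active at a time.** Call $\sigma$ *active at $x$* if $x\in D_\sigma$ and $u^\sigma(x)=u(x)$. This is a closed condition on $x$. In this step, $C_0\ge1$ is a sufficiently large constant depending only on $n$.

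Let $\sigma,\sigma'$ be distinct siblings of level $j$, with last entries $p,p'$. By (6) and (8), the function
$$
u^\sigma-u^{\sigma'}-A\rho_{j-1}\langle p-p',\cdot\rangle
$$
has Lipschitz constant at most $12TA\rho_{j-1}\rho_j/\Lambda\le\frac12A\rho_{j-1}|p-p'|$ on $D_\sigma\cap D_{\sigma'}$. Hence the *tie set* $\{u^\sigma=u^{\sigma'}\}$ lies in a $1$-Lipschitz graph over $(p-p')^\perp$. Its diameter is at most $2T\rho_j$.

For $k\ge1$, cover $U$ by the *cells* $Q=B(q,T\rho_k/4)\cap U$, where $q\in\rho_k\mathbb Z^n\cap U$. Let $j(Q)$ be the first level $j\le k$ at which two different nodes are active somewhere on $Q$, or $k$ if there is none. Put $i(Q)=k-j(Q)$.

The nodes of level $k$ active on $Q$ share their first $j(Q)-1$ entries, and each later entry has boundedly many possible values. Their number $\omega(Q)$ is thus at most $C_0^{i(Q)+1}$.

Write $b_j\Lambda^{jn}$ for the number of nodes of level $j$ active somewhere in $U$. If $j(Q)=j<k$, then, since $Q$ is connected, it meets the tie set of two active siblings of level $j$. Each node has boundedly many siblings with overlapping domain, and each tie set meets $O(\Lambda^{(k-j)(n-1)})$ cells. Consequently,
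$$
\#\{Q:i(Q)=i\}\le C_0\,b_{k-i}\,\Lambda^{kn-i}\qquad(1\le i<k).
$$
There are at most $C_0\Lambda^{kn}$ cells in all. Summing $\omega(Q)$ gives
$$
b_k\le C_0^2+C_0^2\sum_{i=1}^{k-1}(C_0/\Lambda)^i\,b_{k-i}.
$$
For large $\Lambda$, induction yields $b_k\le2C_0^2$. If also $\Lambda\ge4C_0^{2d}$, then
$$
\sum_Q2^{i(Q)}\omega(Q)^{2d}\lesssim\rho_k^{-n}.\tag{9}
$$

**Step 4: Comparison with polytopes.** Let $k$ be large and $\rho=\rho_k$. We show that, for some $c>0$ independent of $k$,
$$
\operatorname{vol}\{y\in K_\star:V(y)\le c\rho^{d+2}\}\lesssim\rho^3 .\tag{10}
$$
Points at vertical distance at least $\rho$ from both graphs have $V\gtrsim\rho^d$. By symmetry, it suffices to treat points within $\rho$ of the lower graph.

For a cell $Q$ with centre $q$, use normal coordinates at $(q,u(q))$, and let $W=[-4\sqrt n\rho,4\sqrt n\rho]^d$. The cubes $\frac34W$ cover the points in question. We discard cubes that miss $K_\star$. We work in the ball of radius $8n\rho$ about $(q,u(q))$, which contains $W$ with a margin and projects into $Q$.

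Call $Q$ a *rim cell* if this ball meets the upper graph. Then $|u+\tilde u|(q)\lesssim\rho$, so radial monotonicity shows that there are $O(\rho^{1-n})$ rim cells.

Let $\sigma$ range over the nodes of level $k$ active on $Q$, and put $g_\sigma=t-\varphi_\sigma(x)$. By (7), each $D_\sigma$ contains $Q$. Therefore, over $Q$,
$$
t-u(x)-C\rho^3\le\min_\sigma g_\sigma\le t-u(x).\tag{11}
$$
Let $\ell_\sigma$ be the affine Taylor polynomial of $g_\sigma$ at $(p_k,\varphi_\sigma(p_k))$, in the new coordinates. Then $|\nabla\ell_\sigma|\asymp1$. The Christoffel symbols are $O(\rho)$, so the Hessian of $g_\sigma$ at that point is bounded, and is $O(\rho)$ on $\ker D\ell_\sigma$. Hence
$$
|g_\sigma-\ell_\sigma|\lesssim\rho|\ell_\sigma|+\rho^3.\tag{12}
$$
For the same reason, $\exp_y\xi=y+\xi+O(\rho^3)$ when $y\in W$ and $|\xi|\lesssim\rho$.

Define the polytope
$$
P=W\cap\bigcap_\sigma\{\ell_\sigma\ge C'\rho^3\},
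$$
including the corresponding inequalities for the upper graph if $Q$ is a rim cell. Let $\omega$ be the number of sheets used. For large $C'$, (11) and (12) give
$$
V(y)\gtrsim|(P-y)\cap(y-P)|\quad(y\in P),\qquad|(K_\star\cap W)\setminus P|\lesssim\omega\rho^{d+2}.
$$

By Lemma A.5(2), a rim cell contributes $O(\omega^d\rho^{d+2}\log^d(1/\rho))$ to (10). By Cauchy–Schwarz and (9), applied to both graphs, the rim cells together contribute $O(\rho^{7/2}\log^d(1/\rho))$.

For any other cell, put $i=i(Q)$ and fix one active node $\sigma_0$. The active sheets have a common ancestor of level $j(Q)-1$, so they differ by $O(\Lambda^{3i}\rho^3)$ on $Q$. By (12),
$$
P\supset W\cap\{\ell_{\sigma_0}\ge h\},\qquad h=C''\Lambda^{3i}\rho^3 .
$$
Points of $\frac34W$ with $\ell_{\sigma_0}\ge2h$ therefore have $V\gtrsim\rho^{d+2}$, and do not contribute when $c$ is small. The polytope $P\cap\{\ell_{\sigma_0}\le2h\}$ has volume $O(\Lambda^{3i}\rho^{d+2})$. By Lemma A.5(2), the cell contributes $O(\omega^d(1+i)^d\rho^{d+2})$. By (9), these contributions sum to $O(\rho^{d+2-n})=O(\rho^3)$.

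This proves (10). Since the $\rho_k$ are geometric, $\operatorname{vol}\{V\le s\}\lesssim s^{3/(d+2)}$ for all $s>0$. Lemma A.5(1) completes the proof. ∎

## B Proofs of Corollaries and Applications

### B.1 Proof of Corollary 2.5

All outputs lie in $F(Y)$. By Theorem 2.3, the guarantee fails with probability at least $3/4$ whenever $c\varepsilon_N>\varepsilon$. This gives the lower bound.

For $K_\star$ and $N\ge C\varepsilon^{-(d+2)/3}$, Theorem 2.4 and Markov's inequality give $\mu(K_\star\setminus F(Y))\le\varepsilon/2$ with probability at least $1/2$. Fix such a $Y$.

Finitely many logit vectors produce an $\varepsilon/2$-net of $F(Y)$. So there is a finite-valued Borel map $w$ whose output is within $\varepsilon/2$ of $f(X)$ whenever $f(X)\in F(Y)$. By Lusin's theorem and the classical universal approximation theorem, ReLU networks approximate $w(X)$ in probability. Continuity of the readout gives the guarantee. ∎

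### B.2 Proof of Corollary 2.6

Fix orthonormal $v,\nu$. Consider the $(n-1)\times(n-1)$ block of $D\tau_\nu(v)$ on $\{v,\nu\}^\perp$. We first show that it is a surjective linear function of the curvature tensor.

For symmetric forms $h,h'$, there is an algebraic curvature tensor with
$$
\langle R(X,Z)Z,X\rangle=h(X,X)h'(Z,Z)+h(Z,Z)h'(X,X)-2h(X,Z)h'(X,Z).
$$
Take $h=\nu\otimes\alpha+\alpha\otimes\nu$ and $h'=v\otimes\beta+\beta\otimes v$, with $\alpha,\beta\perp v,\nu$. Polarization shows that the block is $2\alpha\beta^\top-\beta\alpha^\top$. The map $Z\mapsto2Z-Z^\top$ is invertible, so these blocks span all matrices.

For a fixed first jet of the metric, the curvature tensor is a surjective affine function of the second derivatives. Let $j=\lfloor\sqrt{3d-3}\rfloor+1$. We may assume $j\le n-1$, since otherwise the rank bound is trivial.

Square matrices of corank at least $j$ have codimension $j^2$, and the pairs $(v,\nu)$ form a manifold of dimension $2d-3$. So the second jets for which some block has corank at least $j$ form a semialgebraic set of codimension at least $j^2-(2d-3)>d$. By Thom's transversality theorem, a dense set of metrics avoids it. That set of metrics is open by compactness, and its members satisfy
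$$
r\ge n-j=d-2-\lfloor\sqrt{3d-3}\rfloor .
$$

This exceeds $2n/3$ when $n/3>1+\lfloor\sqrt{3n}\rfloor$. For $n=31,32,33$, the floor equals $9$ and the inequality holds. For $n\ge34$, it holds even without the floor. Now apply Theorems 2.3 and 2.4. ∎

### B.3 Proof of Theorem 2.7

**Lower bound.** The space $\mathcal P_k$ is the Riemannian product of a line of scalar matrices and the Hadamard manifold $\{\det X=1\}$. The gradient of a squared distance function on the second factor has positive divergence and is orthogonal to the first factor. By the divergence theorem, $\nu_z$ is not tangent to the first factor on a subset of $\partial K$ of positive area.

Choose a regular $G$ on which the angle between $\nu_z$ and the first factor is bounded below. Suppose $E\ne\emptyset$, and move $m$ to $I$ by the isometry $X\mapsto m^{-1/2}Xm^{-1/2}$. By Lemma A.3(2), for small $a_0$, the vector $\nu$ lies in a fixed compact set of non-scalar symmetric matrices.

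At the identity, $R(\xi,\xi')\xi''=-\frac14[[\xi,\xi'],\xi'']$. In terms of the Frobenius product,
$$
\langle\tau_\nu(\xi),q\rangle=-\tfrac14\big\langle[\xi,\nu],[\xi,q]\big\rangle .
$$
Diagonalize $\nu$. Label its eigenvalues so that $\nu_1\ne\nu_2$ and no eigenvalue lies strictly between them. For $q=e_1e_2^\top+e_2e_1^\top\in\nu^\perp$,
$$
\big\langle[\xi,\nu],[\xi,q]\big\rangle=2(\nu_2-\nu_1)\,\xi_{12}(\xi_{11}-\xi_{22})+2\sum_{j\ge3}(\nu_1+\nu_2-2\nu_j)\,\xi_{1j}\xi_{2j}.
$$

All the coefficients are non-zero. The $2(k-1)$ linear forms appearing here are independent on $\nu^\perp$ unless $\nu$ is a multiple of $\operatorname{diag}(1,-1,0,\dots,0)$. Our labelling excludes that case because $k\ge3$. So the quadratic form has rank $2(k-1)$ on $\nu^\perp$.

By (3), on $\nu^\perp\times\nu^\perp$,
$$
\varphi(\xi,\xi'):=\Psi(\xi\circ\xi')q=\tfrac1{24}\langle\tau_\nu(\xi+\xi'),q\rangle+O_3 .
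$$
Its mixed Hessian at the origin is thus nondegenerate on a subspace $L$ of dimension $2(k-1)$. By compactness, $q$ and $L$ can be chosen with uniform bounds.

Lemma A.3(3) gives $|\varphi|\lesssim\sqrt\varepsilon$ on $E\times E$. For $a_0<\eta$, Lemma A.4 and Fubini's theorem give $|E|\lesssim\varepsilon^{(k-1)/2}$. By (2), $|S_m|\lesssim\varepsilon^{(k+1)/2}$. Lemma A.2, with $\varepsilon$ a small multiple of $N^{-2/(k+1)}$, proves the lower bound.

**Upper bound.** The set $K=\{X\succeq I,\ \log\det X\le1\}$ is a convex body, since the matrix geometric mean is monotone and $\log\det$ is affine along geodesics.

For $X\in K$, let $\lambda_1\ge\dots\ge\lambda_k\ge0$ be the eigenvalues of $\log X$. Put $h=1-\sum_i\lambda_i$ and $D=I-X^{-1}$. In orthonormal coordinates at $X$, the exponential map is
$$
\xi\mapsto X^{1/2}e^\xi X^{1/2}\succeq X^{1/2}(I+\xi)X^{1/2}.
$$
Hence $\pm\xi\in K_X$ whenever $-D\preceq\xi\preceq D$ and $|\operatorname{tr}\xi|\le h$.

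The first condition defines a symmetric convex set of volume $c(\det D)^{(k+1)/2}$, on which $|\operatorname{tr}\xi|\le k$. By Brunn's theorem on parallel sections, the second condition retains at least a fraction $h/k$ of that volume. Therefore
$$
V(X)\gtrsim h\,(\lambda_1\cdots\lambda_k)^{(k+1)/2}.
$$

Put $\gamma=2/(k+1)<1$. If $V(X)\le s$, then $\lambda_1\cdots\lambda_k\lesssim(s/h)^\gamma$. In eigenvalue coordinates, the volume density is proportional to
$$
\prod_{i<j}\sinh\tfrac{\lambda_i-\lambda_j}2\lesssim\lambda_1\cdots\lambda_{k-1}.
$$

Where $h\ge\frac12$, integrating first in $\lambda_k$ bounds the volume of $\{V\le s\}$ by $O(s^\gamma)$. Where $h<\frac12$, we have $\lambda_1\ge1/(2k)$. There we use the coordinates $(h,\lambda_2,\dots,\lambda_k)$ and again integrate first in $\lambda_k$. This gives $O\big(s^\gamma\int_0^1h^{-\gamma}dh\big)=O(s^\gamma)$. Lemma A.5(1) completes the proof. ∎

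### B.4 Proof of Theorem 2.8

The upper bound is Theorem 2.4. For the lower bound, let $J$ be the complex structure and write $\nu^\perp=\mathbb RJ\nu\oplus H$, where $H$ is a complex line. Since $\exp_mH$ is totally geodesic, $\Phi$ vanishes on $H\times H$ near the origin. Thus, for small $s\in\mathbb R$ and $p,q\in H$,
$$
\Phi(sJ\nu+p,\,-sJ\nu-q)=s\,\varphi_s(p,q),
$$
with $\varphi$ smooth in $(s,p,q)$.

By (3) and the Bianchi identity, the mixed Hessian of $\varphi_0$ at the origin is $\frac14\langle R(p,q)J\nu,\nu\rangle$. In both spaces, this is a fixed non-zero multiple of $\langle p,Jq\rangle$, which is nondegenerate on $H$.

For small $a_0$, Lemmas A.3(3) and A.4 show that $E\cap(sJ\nu+H)$ has area $\lesssim\min\{1,\varepsilon/|s|\}$. Integrating in $s$ and using (2) gives $|S_m|\lesssim\varepsilon^2\log(1/\varepsilon)$. Apply Lemma A.2 with $\varepsilon$ a small multiple of $(N\log N)^{-1/2}$. ∎
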